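# Limits of uniformly ergodic approximation in risk sensitive control of discrete time Markov processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Approximation of the long run risk sensitive cost by uniformly ergodic models is studied for recurrent processes with positive continuous transition densities and bounded continuous costs. The truncation of Di Masi and Stettner is shown to fail, for every positive risk factor, for some stable Gaussian autoregressions. Sharp conditions for its convergence in this class are found. For each process and each fixed stationary control, the least worst case error of an approximation chosen independently of the cost is determined. It is attained by truncation with restarts, and it can be positive immediately beyond the small risk range. Two successive limits recover the optimal value for every positive risk factor.

**Key words:** risk sensitive control, minorization, uniformly ergodic approximation, Gaussian autoregression, Baire category

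**AMS subject classification:** primary: 93E20; secondary: 60J05, 93C55

## 1 Introduction

Let $(x_n)$ be a controlled Markov process on a metric space $E$ whose closed balls are compact. Its transition operator is $P^{a_n}(x_n,\cdot)$, where $a_n$ belongs to a compact metric space $U$ and may depend on the whole past. Let $\mathcal U$ be the class of stationary controls, that is, of Borel maps $u:E\to U$. For a bounded continuous cost $c$ and a risk factor $\gamma>0$ put $f=\gamma c$. The functional to be minimized is

$$J_x((a_n),f)=\limsup_{n\to\infty}\frac1n\ln E_x^{(a_n)}\exp\Big\{\sum_{i=0}^{n-1}f(x_i,a_i)\Big\}.\tag{1}$$

After adding a constant, $f$ belongs to the class $\mathcal F_s$ of continuous functions $E\times U\to[0,s]$, with $s=\gamma\|c\|_{sp}$.

We write $|x|$ for the distance from $x$ to a fixed point, and put

$$B_R=\{|x|\le R\},\qquad \varphi_R(x)=\min\{1,(R+1-|x|)^+\},\qquad \tau_B=\inf\{i>0:x_i\in B\}.$$

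Two assumptions are made throughout.

**(H1)** $P^a(x,dy)=p(x,a,y)m(dy)$, where $p$ is positive and continuous and $m$ is a probability measure with unbounded support.

**(H2)** There is a compact set $C$ such that $\tau_C<\infty$ a.s., for every initial state and every $u\in\mathcal U$.

They imply the minorization property on $C$.

Di Masi and Stettner [6] solve the Bellman equation for (1) by cutting the transition operator down to $B_N$, renormalizing it, and letting $N\to\infty$. They need exponential moment bounds for the truncated processes, uniformly in $N$. They offer stable Gaussian autoregressions as an example in which their assumptions hold for small $\gamma$. This paper determines how far such approximations can go. There are three results.

* **The truncation of [6] can fail in that example, for every $\gamma>0$.** The truncated values may converge to $\gamma\sup c$. For a given stable autoregression matrix, the truncation is correct for all bounded nondegenerate noise coefficients if and only if the matrix has norm at most one. For Euler discretizations with constant noise and small step, it is correct for all stable drift matrices if and only if the noise is isotropic. In the plane we decide the question for each drift and covariance matrix, apart from one borderline case (Theorem 3).

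* **There is a best approximation.** Fix a process, a stationary control and $s$. Among uniformly ergodic approximations chosen independently of the cost, the least worst case error over $\mathcal F_s$ equals the largest gap between the cost and the principal eigenvalue. Truncation with restarts attains it. If the gap is positive, no sequence of truncations of any kind converges for all costs in $\mathcal F_s$ (Theorem 2). This can occur as soon as $s$ exceeds the exponential decay rate of the return times (Section 6).

* **Two limits always suffice.** A two-parameter family of uniformly ergodic models gives the optimal value over all admissible controls, for almost every initial state and every $\gamma>0$ (Theorem 1).

Biswas and Pradhan [3] prove convergence of killed truncations on countable spaces, under a drift condition that dominates the cost. Cavazos-Cadena [5] characterizes the optimal value for all $\gamma>0$ on countable spaces under a Doeblin condition. Shen, Obermayer and Stannat [14] treat the Gaussian example by Lyapunov methods, without truncation. Theorem 3 concerns the approximation, and does not affect solvability of the Bellman equation in that example.

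For stationary distributions, convergence of truncation with restarts is due to Wolf [16], and to Infanger and Glynn [10] on general spaces. Countable state counterexamples for other truncations, and the role of Lyapunov sublevel sets, are discussed in [11]. It is known that the cost can exceed the principal eigenvalue; see [1, Example 3.1], and [2] for related failures of large deviation principles. The idea of counting successive limits comes from Hansen [9]. The mechanism in Theorem 3 resembles overflow oscillations in digital filters [8].

## 2 Growth rates of the cost functional

The function $q(y)=\min\{p(x,a,y):x\in C,\ a\in U\}$ is positive and continuous. Put $\beta=\int q\,dm$ and $\nu=\beta^{-1}qm$. Taking $\nu$ as the reference measure, we may assume that

$$P^a(x,dy)=p(x,a,y)\nu(dy),\qquad p\ge\beta\ \text{ on } C\times U\times E.\tag{2}$$

By (H2), $\nu(C)>0$. By Scheffé's lemma, $P^a(x,\cdot)$ is continuous in $(x,a)$ in the variation norm. In particular, these measures are tight when $x$ ranges over a ball.

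Write $\operatorname{gr}(b_n)=\limsup n^{-1}\ln b_n$. The growth rate of a sum or a convolution of nonnegative sequences is at most the larger of their growth rates. For $u\in\mathcal U$ and $f\in\mathcal F_s$ let

$$Kg(x)=K_{u,f}\,g(x)=e^{f(x,u(x))}P^{u(x)}g(x),$$

$$J(u,f)=\operatorname{gr}(\nu K^n1),\qquad \Lambda(u,f)=\operatorname{gr}(\nu K^n1_C).$$

Let $J(f)$ and $\Lambda(f)$ be the infima of these numbers over $u\in\mathcal U$. We call $\Lambda(u,f)$ the principal eigenvalue; $e^{-\Lambda(u,f)}$ is the convergence parameter of $K$, see [13].

All four quantities are nondecreasing in $f$. Since $C$ is visited infinitely often,

$$0\le\Lambda(u,f)\le J(u,f)\le s.$$

Since $K1_C$ is bounded away from zero on each ball $B$,

$$\operatorname{gr}(\nu K^n1_B)\le\Lambda(u,f).\tag{3}$$

For Borel $g:E\to[0,\infty]$ let $Tg(x)=\min_{a\in U}e^{f(x,a)}P^ag(x)$. The minimized expression is Borel in $(x,a)$ and, by Fatou's lemma, lower semicontinuous in $a$. For such a function and compact $U$, the minimum is Borel and is attained by a Borel selector [4].

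For real $\lambda$ define

$$W_0=0,\qquad W_{n+1}=1+e^{-\lambda}TW_n,\qquad W=\sup_nW_n.$$

The first lemma uses the usual argument of negative dynamic programming [15].

**Lemma 1.** *If $W(x)<\infty$ for some $x$, then $J(f)\le\lambda$. If $J(f)<\lambda$, then $\nu W<\infty$. Moreover, the infimum of (1) over all admissible controls is at least $J(f)$ for every $x$, and equals $J(f)$ for $\nu$-a.e. $x$.*

*The same holds for a single control $u$, with $K$ in place of $T$ and $J(u,f)$ in place of $J(f)$.*

**Proof.** Increasing limits of lower semicontinuous functions commute with minimization over a compact set. Hence $W=1+e^{-\lambda}TW$. For a minimizing selector $u$, iteration gives $W\ge\sum_ne^{-\lambda n}K^n1$.

If $W(x)<\infty$, positivity of $p$ shows that $W$ is finite $\nu$-a.e., and so at some point of $C$. By (2), $\nu W<\infty$. Thus $J(u,f)\le\lambda$.

For any admissible control, backward induction gives

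$$W_n(x)\le\sum_{k<n}e^{-\lambda k}E_x^{(a_i)}\exp\Big\{\sum_{i<k}f(x_i,a_i)\Big\}.$$

So a control with cost less than $\lambda$ at $x$ forces $W(x)<\infty$, and hence $J(f)\le\lambda$.

Finally, if $J(u,f)<\lambda$, then $\sum_ne^{-\lambda n}K^n1$ is $\nu$-integrable. Therefore $\nu W<\infty$ and $J_x(u,f)\le\lambda$ a.e. It remains to apply this to a minimizing sequence of controls. The proof for a single control is the same. □

**Lemma 2.** *Let $f,g\in\mathcal F_s$, with $g\le f$ and $f=g$ outside $B\times U$ for some ball $B$. Then*

$$J(u,f)\le\max\{\Lambda(u,f),J(u,g)\}.\tag{4}$$

*If $f$ has compact support, then $\operatorname{gr}(\|K^n1\|_\infty)=J(u,f)=\Lambda(u,f)$.*

**Proof.** Fix $\varepsilon>0$ and put $t=(s+1)/\varepsilon$. Choose a ball $B'$ with $P^a(x,E\setminus B')\le e^{-t}$ on $B\times U$. Let $Z_n$ count the times $i<n$ with $x_i\in B$ and $x_{i+1}\notin B'$. Successive conditioning gives $E_xe^{tZ_n}\le2^n$, so

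$$P_x\{Z_n>\varepsilon n\}\le e^{-sn}.$$

Write $K=K'+K''$, where

$$K''(x,dy)=(e^f-e^g)(x,u(x))\,1_{B'}(y)\,P^{u(x)}(x,dy).$$

The kernel $K'$ charges the cost $g$, except at the transitions counted by $Z_n$, where it charges $f$. Hence

$$(K')^n1\le e^{s\varepsilon n}K_{u,g}^n1+1.\tag{5}$$

Since $p$ is bounded on $B\times U\times B'$, we have $K''(x,dy)\le L1_B(x)\nu(dy)$ for some $L$. Expanding $K^n$ according to the last factor $K''$ gives

$$\nu K^n1\le\nu(K')^n1+L\sum_{k<n}\nu K^k1_B\cdot\nu(K')^{n-1-k}1.$$

Now (3) and (5) give (4) as $\varepsilon\to0$.

If $f$ has compact support, take $g=0$. Then $J(u,f)=\Lambda(u,f)$ and $\|(K')^k1\|_\infty\le2e^{s\varepsilon k}$. Expanding according to the first factor $K''$ gives

$$\|K^n1\|_\infty\le2e^{s\varepsilon n}+2L\sum_{k<n}e^{s\varepsilon k}\,\nu K^{n-1-k}1.$$

This proves the remaining claim. □

## 3 Uniformly ergodic approximation with restarts

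A *scheme* is a sequence of controlled transition operators $P_N$, not depending on the cost, with the following properties.

**(S1)** $\sup_{x\in B_R,\,a\in U}\|P_N^a(x,\cdot)-P^a(x,\cdot)\|_{var}\to0$ for every $R$.

**(S2)** For every $N$ there are a probability measure $\eta_N$ and a constant $\kappa_N$ such that $\kappa_N^{-1}\eta_N\le P_N^a(x,\cdot)\le\kappa_N\eta_N$ for all $x$ and $a$.

These are the properties obtained in [6, Lemma 5].

Define $K_N$ from $P_N$ as before, and put $b_n=\eta_NK_N^n1$. By (S2),

$$\kappa_N^{-1}b_nb_k\le b_{n+k}\le\kappa_Nb_nb_k.$$

Therefore $\lambda_N(u,f)=\lim n^{-1}\ln b_n$ exists, and

$$|\lambda_N(u,f)-n^{-1}\ln b_n|\le n^{-1}\ln\kappa_N.\tag{6}$$

Also $K_N^{n+1}1(x)$ is comparable with $b_n$, uniformly in $x$ and $n$. Thus $\lambda_N(u,f)$ is the cost of $u$ in the $N$th model, from every initial state. Put $\lambda_N(f)=\inf_u\lambda_N(u,f)$.

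**Lemma 3.** *For every scheme and every $f\in\mathcal F_s$,*

$$\liminf_N\lambda_N(u,f)\ge\Lambda(u,f),\qquad\liminf_N\lambda_N(f)\ge\Lambda(f).$$

*If $f$ has compact support, then $\lambda_N(u,f)\to\Lambda(u,f)$ and $\lambda_N(f)\to\Lambda(f)$.*

**Proof.** Let $\lambda>\liminf\lambda_N(f)$. Pass to a subsequence along which $\lambda_N(u_N,f)<\lambda$ for some $u_N\in\mathcal U$. With these controls, let $v_N$ be the multiple of $\sum_ne^{-\lambda n}K_N^n1$ for which $\inf_Cv_N=1$. Then $K_Nv_N\le e^\lambda v_N$. Put $v=\liminf v_N$, so that $v\ge1_C$.

If $(y_N,a_N)\to(y,a)$ along a subsequence, then along that subsequence

$$\liminf P_N^{a_N}v_N(y_N)\ge P^av(y).\tag{7}$$

To see this, apply convergence in variation to the bounded function $\min\{k,\inf_{N\ge k}v_N\}$, and let $k\to\infty$.

Choose $y_N\in C$ with $v_N(y_N)\le2$, and take $a_N=u_N(y_N)$. Compactness, (7) and (2) give $\beta\,\nu v\le2e^\lambda$.

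Next fix $x$, and choose a subsequence along which $v_N(x)\to v(x)$ and $u_N(x)$ converges. Then (7) gives $Tv(x)\le e^\lambda v(x)$. For a minimizing selector,

$$\nu K^n1_C\le\nu K^nv\le e^{\lambda n}\nu v.$$

Hence $\Lambda(f)\le\lambda$. For a fixed control take $u_N=u$; the same argument gives $Kv\le e^\lambda v$.

Now let $f$ vanish outside $B\times U$, where $B$ is a ball. The functions $K_N^n1$ are nondecreasing in $n$, and no cost accrues before the first visit to $B$. Therefore

$$e^{n\lambda_N(u,f)}\le\|K_N^n1\|_\infty=\sup_BK_N^n1.$$

By (S1) and tightness, $K_N^n1\to K^n1$ uniformly on $B$ for fixed $n$. Let $N\to\infty$, then $n\to\infty$, and use Lemma 2. We obtain $\limsup\lambda_N(u,f)\le\Lambda(u,f)$. Taking the infimum over $u$ gives $\limsup\lambda_N(f)\le\Lambda(f)$. □

The *restart scheme* is

$$Q_N^a(x,dy)=\varphi_N(x)\varphi_N(y)P^a(x,dy)+\varrho_N(x,a)\nu(dy),\tag{8}$$

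where $\varrho_N(x,a)=1-\varphi_N(x)P^a\varphi_N(x)$.

The functions $\varrho_N$ tend to zero uniformly on compact sets, which gives (S1). Each is positive, continuous and equal to one outside $B_{N+1}\times U$. Thus (S2) holds with $\eta_N=\nu$.

For $0<\varepsilon<1$ the operator $P_\varepsilon=(1-\varepsilon)P+\varepsilon\nu$ again satisfies (H1), (H2) and (2). Let $\lambda_{N,\varepsilon}(f)$ be the optimal values in its restart scheme.

**Theorem 1.** *For every $s$, every $f\in\mathcal F_s$ and every $u\in\mathcal U$, the restart scheme satisfies*

$$\Lambda(u,f)\le\liminf_N\lambda_N(u,f)\le\limsup_N\lambda_N(u,f)\le J(u,f).\tag{9}$$

*The same inequalities hold for $\Lambda(f)$, $\lambda_N(f)$ and $J(f)$. Furthermore,*

$$\lim_{\varepsilon\to0}\ \lim_{N\to\infty}\lambda_{N,\varepsilon}(f)=J(f).\tag{10}$$

**Proof.** Let $\lambda>J(u,f)$. Then $\mu=\sum_ne^{-\lambda n}\nu K^n$ is a finite measure. Suppose a nonnegative kernel satisfies

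$$\widetilde K(x,dy)\le K(x,dy)+e^s\varrho(x)\nu(dy).$$

Expanding its powers gives

$$\sum_ne^{-\lambda n}\nu\widetilde K^n1\le\mu(E)\sum_{k\ge0}\big(e^{s-\lambda}\mu(\varrho)\big)^k.\tag{11}$$

Apply this to $K_N$, with $\varrho(x)=\varrho_N(x,u(x))$. By dominated convergence the right side is finite for large $N$. This proves the last inequality in (9), and we may take the infimum over $u$. The lower bounds are in Lemma 3.

Mark the quantities belonging to $P_\varepsilon$ with a subscript. Since $K_\varepsilon1_C\ge\varepsilon\nu(C)$ everywhere, $J_\varepsilon(u,f)=\Lambda_\varepsilon(u,f)$ for every $u$. So the inner limit in (10) exists and equals $J_\varepsilon(f)$.

From $K_\varepsilon\ge(1-\varepsilon)K$ we get $J_\varepsilon(f)\ge J(f)+\ln(1-\varepsilon)$. From (11) with $\varrho=\varepsilon$ we get $\limsup_{\varepsilon\to0}J_\varepsilon(u,f)\le J(u,f)$ for every $u$. Together these prove (10). □

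## 4 A lower bound for all approximations

Give $\mathcal F_s$ the metric

$$\mathrm d(f,g)=\inf\big(\{1\}\cup\{2^{-R}:R\ge0,\ f=g\text{ on }B_R\times U\}\big).$$

A Cauchy sequence is eventually constant on each ball, so this metric is complete.

Call a functional $\Psi:\mathcal F_s\to\mathbb R$ *local* if it is continuous for $\mathrm d$. Any quantity determined by the restriction of $f$ to a fixed ball is local, however it depends on $P$. This covers truncations with killing, reflection or any other boundary rule.

**Lemma 4.** *For fixed $n$ and $\lambda$, the functional $f\mapsto\nu W_n$ is local, in both versions of Lemma 1. For every scheme, $\lambda_N(u,\cdot)$ and $\lambda_N(\cdot)$ are local.*

**Proof.** If $\mathrm d(f_j,f)\to0$, induction on $n$ and tightness show that the corresponding functions $W_n$ converge boundedly and uniformly on balls. This proves the first claim.

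If $f=g$ on $B_R\times U$, the corresponding numbers $b_n\ge1$ in (6) differ by at most $e^{sn}n\kappa_N\eta_N(E\setminus B_R)$. This bound and (6) are uniform in $u$. Choose first $n$ and then $R$ large. □

The part of the cost that is due to remote states is measured by the decreasing limits

$$J_\infty(f)=\lim_{R\to\infty}J((1-\varphi_R)f),\qquad J_\infty(u,f)=\lim_{R\to\infty}J(u,(1-\varphi_R)f).$$

**Proposition 1.** *Let $f_0\in\mathcal F_s$ and $X=\{f\in\mathcal F_s:f\le f_0\}$. Let $\Psi_N$ be local functionals such that $\liminf\Psi_N(g)\le\ell$ for all compactly supported $g\in X$. Then all $f$ in a dense $G_\delta$ subset of $X$ satisfy*

$$\liminf_N\Psi_N(f)\le\ell,\qquad J(f)\ge J_\infty(f_0).$$

*The same holds with $J(u,\cdot)$ and $J_\infty(u,\cdot)$.*

**Proof.** The set $X$ is closed, hence complete. Put $t_k=J_\infty(f_0)-1/k$. Displaying the dependence of $W_n$ on $f$ and $\lambda$, define

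$$O_k=\{f\in X:\Psi_N(f)<\ell+1/k\text{ for some }N\ge k\},$$

$$O_k'=\{f\in X:\nu W_n(f,t_k)>k\text{ for some }n\}.$$

Both sets are open.

For $f\in X$, the functions $\varphi_Rf$ belong to $O_k$ and converge to $f$ as $R\to\infty$. The functions $\varphi_Rf+(1-\varphi_R)f_0$ also converge to $f$. Their values of $J$ are at least $J_\infty(f_0)>t_k$, so they belong to $O_k'$ by Lemma 1. Thus both sets are dense.

By Baire's theorem, $\bigcap_k(O_k\cap O_k')$ is dense. Let $f$ belong to it. Clearly $\liminf\Psi_N(f)\le\ell$. If $\lambda<J_\infty(f_0)$, then

$$\nu W(f,\lambda)\ge\nu W(f,t_k)>k$$

for all large $k$. Hence $\nu W(f,\lambda)=\infty$, and Lemma 1 gives $J(f)\ge\lambda$. The proof for a fixed control is the same. □

Put

$$G(u,s)=\sup_{f\in\mathcal F_s}\big(J(u,f)-\Lambda(u,f)\big).$$

**Theorem 2.** *Fix $u\in\mathcal U$ and $s>0$.*

*(i) We have*

$$\min_{\text{schemes}}\ \sup_{f\in\mathcal F_s}\ \limsup_N|\lambda_N(u,f)-J(u,f)|=G(u,s),$$

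*and the restart scheme attains the minimum.*

*(ii) Every sequence of local functionals satisfies*

$$\sup_{f\in\mathcal F_s}\limsup_N|\Psi_N(f)-J(u,f)|\ge\tfrac12G(u,s).$$

*In particular, if some such sequence converges to $J(u,\cdot)$ on $\mathcal F_s$, then so does the restart scheme.*

*(iii) For optimal values, the error $\sup_f\limsup_N|\lambda_N(f)-J(f)|$ is at least $\sup_f(J_\infty(f)-\Lambda(f))$ for every scheme. It is at most $\sup_f(J(f)-\Lambda(f))$ for the restart scheme. The suprema are over $\mathcal F_s$.*

**Proof.** The upper bounds follow from Theorem 1.

Suppose $J(u,f_0)>\Lambda(u,f_0)$. By (4), $J_\infty(u,f_0)=J(u,f_0)$. By Lemmas 3 and 4, Proposition 1 applies to $\Psi_N=\lambda_N(u,\cdot)$ with $\ell=\Lambda(u,f_0)$. It gives a cost for which the error is at least $J(u,f_0)-\Lambda(u,f_0)$. This proves (i).

Taking $\Psi_N=\lambda_N(\cdot)$ and $\ell=\Lambda(f_0)$, for arbitrary $f_0$, proves (iii).

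For (ii), let the supremum be $\delta<\infty$. By Lemma 2, Proposition 1 applies with $\ell=\Lambda(u,f_0)+\delta$. Hence $J(u,f_0)-\Lambda(u,f_0)-\delta\le\delta$. □

**Remark 1.** The finite horizon values $N^{-1}\ln\nu K^N1$ are local. So if they merely converge for every $f\in\mathcal F_s$, their limit must be the principal eigenvalue for every $f\in\mathcal F_s$.

## 5 Truncation of Gaussian autoregressions

Let $E=\mathbb R^d$ with the Euclidean norm, and consider

$$x_{n+1}=Mx_n+b(x_n,a_n)+D(x_n,a_n)w_n.\tag{12}$$

Here the $w_n$ are independent standard normal vectors and $M$ has spectral radius less than one. The functions $b$ and $D$ are bounded and continuous, and $DD^T$ is uniformly positive definite. This is the example of [6, Section 6].

Fix $r_0<1$ larger than the spectral radius of $M$, and put

$$\|x\|_*=\sum_{n\ge0}r_0^{-n}|M^nx|,\qquad V(x)=e^{\|x\|_*}.$$

Then $|x|\le\|x\|_*$ and $\|Mx\|_*\le r_0\|x\|_*$. Consequently, for some constant $L$,

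$$P^aV\le LV^{r_0}.\tag{13}$$

In particular (H2) holds for a large ball. Clearly (H1) holds too.

Let $\pi$ be the radial projection onto $B_1$, and put $\pi_Nx=N\pi(x/N)$. The scheme of [6, Section 4] is

$$P_N^a(x,dy)=\frac{\varphi_N(y)P^a(\pi_Nx,dy)+(1-\varphi_N(y))P^{\bar a}(0,dy)}{\Delta_N(x,a)},\tag{14}$$

where $\bar a\in U$ is fixed and $\Delta_N$ is the total mass of the numerator. In this section $\lambda_N$ refers to (14).

We call the scheme *exact* if $\lambda_N(f)\to J(f)$ for every $s$ and every $f\in\mathcal F_s$. We say that it *collapses* if there are nonempty Borel sets $\Xi_N$ such that

$$\inf_{x\in\Xi_N}|x|\to\infty,\qquad\inf_{x\in\Xi_N,\,a\in U}P_N^a(x,\Xi_N)\to1.$$

**Lemma 5.** *(i) For the process (12), $J_x(u,f)=J(u,f)=\Lambda(u,f)$ for all $x$, $u$ and $f$.*

*(ii) Suppose there are constants $L$ and $0<r<1$, and finite Borel functions $V_N$, such that for all large $N$*

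$$\ln V_N(x)\ge\min\{|x|,N\},\qquad P_N^aV_N\le LV_N^r.$$

*Then the scheme is exact.*

*(iii) Suppose the scheme collapses. For every $\varepsilon\in(0,1)$ there is $R$ such that the cost $c=1-\varphi_R$ satisfies, for all $\gamma>0$,*

$$\lim_N\lambda_N(\gamma c)=\gamma,\qquad J(\gamma c)\le\max\{\varepsilon\gamma,\ \gamma-1/\varepsilon\}<\gamma.$$

**Proof.** We use a supermartingale of Donsker and Varadhan [7]. Under the assumption of (ii), the process

$$V_N(x_n)\prod_{i<n}L^{-1}V_N(x_i)^{1-r}$$

is a supermartingale in the $N$th model. Let $Z_n$ count the times $i<n$ with $|x_i|>R$. For $N>R$ we obtain

$$P_x\{Z_n>\varepsilon n\}\le V_N(x)L^ne^{-(1-r)R\varepsilon n}.\tag{15}$$

Choose $R$, independently of $N$, so that the right side is at most $V_N(x)e^{-sn}$. Splitting the expectation according to this event gives

$$\lambda_N(u,f)\le\lambda_N(u,\varphi_Rf)+s\varepsilon.$$

Lemma 3 now gives $\limsup\lambda_N(u,f)\le\Lambda(u,f)$ for every $u$, and hence $\lambda_N(f)\to\Lambda(f)$.

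By (13), the bound (15) always holds for the original process, with $V$ and $r_0$. The same splitting and Lemma 2 give $J_x(u,f)\le\Lambda(u,f)$. With Lemma 1 this proves (i), and (ii) follows.

For (iii), counting only paths that stay in $\Xi_N$ gives

$$\lambda_N(f)\ge\inf_{\Xi_N\times U}f+\ln\inf_{x\in\Xi_N,\,a\in U}P_N^a(x,\Xi_N).$$

Hence $\lambda_N(\gamma c)\to\gamma$. Choose $R$ so that, for the original process, the right side of (15) is at most $V(x)e^{-n/\varepsilon}$. Then

$$K_{u,\gamma c}^n1(x)\le e^{\varepsilon\gamma n}+V(x)e^{(\gamma-1/\varepsilon)n},$$

which gives the bound on $J(\gamma c)$. □

By (i) and Theorem 1, the restart scheme converges to the optimal value for every process (12). The scheme (14) behaves differently. Below, $\|M\|$ is the Euclidean operator norm, and a matrix is Hurwitz if all its eigenvalues have negative real parts.

**Theorem 3.** *The following statements about the scheme (14) hold for every bounded continuous $b$.*

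*(i) If $\|M\|\le1$, the scheme is exact for every $D$. If $\|M\|>1$, there is a $D$ for which it collapses.*

*In the remaining statements $M=I+hA$ with $A$ Hurwitz and $h>0$, and $DD^T=h\Sigma$ is constant. How small $h$ must be depends only on $A$ and $\Sigma$.*

*(ii) If $\Sigma$ is a multiple of the identity, the scheme is exact for every $A$ and all small $h$. For every other $\Sigma$ there is an $A$ for which it collapses for all small $h$.*

*(iii) Let $d=2$. If $\Sigma^{-1}A$ has no positive real eigenvalue, the scheme is exact for all small $h$. If it has two distinct positive eigenvalues, the scheme collapses for all small $h$.*

The proof rests on the deterministic motion seen at scale $N$. Suppose that $DD^T$ equals a constant matrix $S$ for $|x|\ge1$, and let $S_0=DD^T(0,\bar a)$. Write $|v|_S^2=v^TS^{-1}v$. For $\xi\in B_1$ put

$$I_1(\xi)=\min_{|\eta|\le1}|\eta-M\xi|_S^2,\qquad I_0=\min_{|\eta|\ge1}|\eta|_{S_0}^2.$$

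The second minimum is attained on the set $\Gamma$ of unit eigenvectors of $S_0$ for its largest eigenvalue. The first is attained at a unique point $F\xi$, which depends continuously on $\xi$. It is characterized by

$$(I+\mu S)F\xi=M\xi,\qquad |F\xi|\le1,\qquad\mu\ge0,\qquad\mu(1-|F\xi|)=0.\tag{16}$$

**Lemma 6.** *Let $Z\subset B_1\setminus\{0\}$ be compact and let $\varepsilon>0$. In each case below there is $\kappa>0$ such that the stated bound holds for all large $N$, all $a$, and all $x$ with $\xi=\pi(x/N)\in Z$.*

*(i) If $I_1<I_0$ on $Z$, then $P_N^a(x,\{y:|y/N-F\xi|>\varepsilon\})\le e^{-\kappa N^2}$.*

*(ii) If $I_1>I_0$ on $Z$, then $P_N^a(x,\{y:\operatorname{dist}(y/N,\Gamma)>\varepsilon\})\le e^{-\kappa N^2}$.*

**Proof.** In the variable $\eta=y/N$, the two Gaussian densities in (14) are

$$\exp\{-\tfrac12N^2|\eta-M\xi|_S^2+O(N(1+|\eta|))\},\qquad\exp\{-\tfrac12N^2|\eta|_{S_0}^2+O(N(1+|\eta|))\},$$

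uniformly in $\xi\in Z$ and $a$. The factor $\varphi_N(N\eta)$ lies between the indicators of $B_1$ and $B_{1+1/N}$. By Laplace's method, the two terms in the numerator have masses

$$\exp\{-\tfrac12N^2(I_1(\xi)+o(1))\},\qquad\exp\{-\tfrac12N^2(I_0+o(1))\},$$

again uniformly. On $Z$ the difference $I_1-I_0$ is bounded away from zero, so the term with the larger minimum is exponentially negligible.

In the other term, deleting the $\varepsilon$-neighbourhood of the minimizers raises the minimum by a fixed positive amount. For $I_0$ this follows by compactness. For $I_1$ it follows from the projection inequality

$$|\eta-M\xi|_S^2\ge I_1(\xi)+|\eta-F\xi|_S^2,\qquad\eta\in B_1.$$

Division by $\Delta_N$ gives both bounds. □

We shall also use an elementary bound. There is $\delta_0>0$ such that, for $N\ge1$,

$$|M\pi_Nx|\le N\quad\text{implies}\quad\Delta_N(x,a)\ge\delta_0.\tag{17}$$

Indeed, $B_N$ then contains a unit ball whose centre is within distance one of $M\pi_Nx$. The Gaussian density is uniformly bounded below on that ball.

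**Lemma 7.** *Let $DD^T=S$ be constant.*

*(i) If $I_1<I_0$ on $B_1$ and $F^n\xi\to0$ for every $\xi\in B_1$, the scheme is exact.*

*(ii) Suppose $F\xi_0=\xi_0$, $|M\xi_0|>1$ and $I_1(\xi_0)<I_0$. Then $F$ is smooth near $\xi_0$. If $F'(\xi_0)$ has spectral radius less than one, the scheme collapses.*

**Proof.** (i) The open set $\Omega=\{\|\xi\|_*<1\}\subset B_1$ is invariant under $M$, and $F=M$ on it. By compactness, some iterate of $F$ maps $B_1$ into $\Omega$. Hence

$$\Phi(\xi)=\sum_{n\ge0}r_0^{-n}|F^n\xi|$$

is continuous on $B_1$. It satisfies $\Phi(\xi)\ge|\xi|$ and $\Phi(F\xi)\le r_0\Phi(\xi)$, and it equals $\|\cdot\|_*$ on $\Omega$.

Fix $r\in(r_0,1)$. We check the assumption of Lemma 5(ii) for $V_N(x)=e^{N\Phi(\xi)}$, where $\xi=\pi(x/N)$.

On $Z=\{\xi\in B_1:\|\xi\|_*\ge1/2\}$ the function $\Phi$ is bounded away from zero. So there is $\varepsilon>0$ such that $\Phi(\pi\eta)\le r\Phi(\xi)$ whenever $\xi\in Z$ and $|\eta-F\xi|\le\varepsilon$. For $\xi\in Z$ and large $N$, Lemma 6(i) gives

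$$P_N^aV_N(x)\le V_N(x)^r+e^{N\max\Phi-\kappa N^2}\le2V_N(x)^r.$$

If $\xi\notin Z$, then $x=N\xi$ and (17) applies. Put $L'=\max\{1,2\max\Phi\}$. For $\|\zeta\|_*\le1/2$ and every $\eta$,

$$\Phi(\pi\eta)\le\|\zeta\|_*+L'\|\eta-\zeta\|_*.$$

For $\eta\in\Omega$ this follows from the triangle inequality, and otherwise from $\|\eta-\zeta\|_*\ge1/2$. Use it with $\zeta=M\xi$ and $\zeta=0$ in the two terms of (14). We obtain

$$P_N^aV_N(x)\le\delta_0^{-1}\big(e^{r_0\|x\|_*}+1\big)\sup_{y,a'}Ee^{L'\|b(y,a')+D(y,a')w_0\|_*}\le LV_N(x)^r.$$

(ii) Near $\xi_0$, the multiplier in (16) is the positive root of $|(I+\mu S)^{-1}M\xi|=1$. The left side has a negative derivative in $\mu$. So $F$ extends smoothly to a neighbourhood of $\xi_0$ in $\mathbb R^d$.

Under the spectral assumption, $F$ is a strict contraction near $\xi_0$ in some norm. Let $Z$ be the intersection of $B_1$ with a small closed ball about $\xi_0$ in that norm. Then $I_1<I_0$ on $Z$. Also, for some $\varepsilon>0$, every point of $B_1$ within distance $\varepsilon$ of $F(Z)$ belongs to $Z$. Since $\pi$ is nonexpansive, Lemma 6(i) shows that the scheme collapses with

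$$\Xi_N=\{x:\pi(x/N)\in Z\}.\tag{18}$$

□

**Proof of Theorem 3.** There are five steps.

*Step 1. Proof of (i).* Let $\|M\|\le1$. Then (17) applies to all $x$. By (13) and $V(\pi_Nx)\le V(x)$,

$$P_N^aV\le2L\delta_0^{-1}V^{r_0}.$$

Lemma 5(ii) shows that the scheme is exact.

Let $\|M\|>1$. Choose a unit vector $v$ and $\delta>0$ with $|Mv|>1+\delta$. Put $S_0=(I+vv^T)/2$ and $S=\delta^2I$, and let

$$D(x)=\big(\varphi_0(x)S_0+(1-\varphi_0(x))S\big)^{1/2}.$$

Then $I_0=1$ and $\Gamma=\{v,-v\}$. For small $\varepsilon$, on the set $Z=\{\xi\in B_1:\operatorname{dist}(\xi,\Gamma)\le\varepsilon\}$ we have

$$I_1(\xi)=(|M\xi|-1)^2/\delta^2>1.$$

Lemma 6(ii) gives collapse with the sets (18).

*Step 2. Isotropic noise.* From now on $M=I+hA$. Multiplying $S=S_0$ by a constant changes neither $F$ nor the sign of $I_1-I_0$. So we compute these with $S=\Sigma$.

For small $h$ the spectral radius of $M$ is less than one, and

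$$I_1(\xi)\le h^2|A\xi|_\Sigma^2<I_0\qquad(\xi\in B_1).\tag{19}$$

If $\Sigma$ is a multiple of the identity, then $F\xi=\pi(M\xi)$. Thus $\|F\xi\|_*\le r_0\|\xi\|_*$, and Lemma 7(i) applies.

*Step 3. Collapse in the plane.* Let $\Sigma^{-1}A$ have eigenvalues $t>t'>0$. Choose a unit vector $\xi_0$ with $A\xi_0=t\Sigma\xi_0$. Then $M\xi_0=(I+ht\Sigma)\xi_0$. Hence $|M\xi_0|>1$, and $F\xi_0=\xi_0$ by (16).

Differentiating (16) shows that $v'=F'(\xi_0)v$ is determined by

$$v'\perp\xi_0,\qquad(I+ht\Sigma)v'-Mv\in\mathbb R\,\Sigma\xi_0.\tag{20}$$

Choose a unit vector $e\perp\xi_0$ with $\det(\xi_0,e)=1$. We have

$$\det(\Sigma\xi_0,e)=\xi_0^T\Sigma\xi_0,\qquad\det(\Sigma\xi_0,Ae)=t^{-1}\det A=t'\det\Sigma.$$

By (20), the eigenvalues of $F'(\xi_0)$ are zero and

$$\frac{\det(\Sigma\xi_0,Me)}{\det(\Sigma\xi_0,(I+ht\Sigma)e)}=\frac{\xi_0^T\Sigma\xi_0+ht'\det\Sigma}{\xi_0^T\Sigma\xi_0+ht\det\Sigma}\in(0,1).$$

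Now (19) and Lemma 7(ii) give collapse.

*Step 4. Anisotropic noise in any dimension.* Choose an invariant plane on which $\Sigma$ is $\operatorname{diag}(\sigma_1,\sigma_2)$ in an orthonormal basis, with $\sigma_1>\sigma_2$. On this plane put

$$A=\begin{pmatrix}\sigma_1&0\\0&\sigma_2\end{pmatrix}\begin{pmatrix}-k&1\\-(k+1)(k+2)&k+3\end{pmatrix}.$$

On the orthogonal complement put $A=-I$.

The second factor has eigenvalues $1$ and $2$. The planar block of $A$ has positive determinant, and its trace $-k\sigma_1+(k+3)\sigma_2$ is negative for large $k$. So $A$ is Hurwitz.

Step 3 gives a fixed point $\xi_0$ that is attracting within the plane. By (20), $F'(\xi_0)$ acts on the orthogonal complement as $(1-h)(I+2h\Sigma)^{-1}$, which is a strict contraction for $0<h<1$. Lemma 7(ii) completes the proof of (ii).

*Step 5. Exactness in the plane.* Suppose $\Sigma^{-1}A$ has no positive real eigenvalue. By Lemma 7(i) it is enough to show that, for small $h$, all orbits of $F$ tend to zero.

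A quadratic Lyapunov function for $A$ gives an open ellipse $O\subset B_1$ about zero such that, for all small $h$, every orbit entering $O$ tends to zero. Suppose that for a sequence $h\to0$ there are orbits $(\xi_n)$ avoiding $O$. By (16),

$$\xi_{n+1}=\xi_n+hA\xi_n-h\mu_n\Sigma\xi_{n+1},$$

where $\mu_n\ge0$, and $\mu_n=0$ unless $|\xi_{n+1}|=1$. The $\mu_n$ are uniformly bounded, because $|\xi_{n+1}-M\xi_n|_\Sigma\le h|A\xi_n|_\Sigma$.

We pass to the limit as for Moreau's catching-up algorithm [12]. Interpolate the orbits linearly with time step $h$. Apply the Ascoli theorem to them, and weak-* compactness to the multipliers. This gives a Lipschitz curve $z:[0,\infty)\to B_1\setminus O$ and a bounded function $\mu\ge0$ such that, a.e.,

$$\dot z=Az-\mu\Sigma z,\qquad\mu=0\ \text{ when }|z|<1.$$

Put $\psi(x)=x^TAx$. Then $\frac{d}{dt}|z|^2\le2\psi(z)$. Consequently,

$$t>0\ \text{ and }\ |z(t)|=1\quad\text{imply}\quad\psi(z(t))\ge0,\tag{21}$$

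since otherwise $|z|$ would exceed one just before $t$.

The closed set $\{t:|z(t)|=1\}$ is unbounded, since otherwise $z$ would eventually solve $\dot z=Az$ and enter $O$. Two cases remain.

First, suppose this set contains a half-line. Then $z$ eventually stays in one component of $\{|\xi|=1,\ \psi(\xi)\ge0\}$. As $\operatorname{tr}A<0$, this component is a closed arc or a point, and not the whole circle. On it $z$ follows the continuous tangent field

$$A\xi-\frac{\psi(\xi)}{\xi^T\Sigma\xi}\,\Sigma\xi.$$

A zero of this field would give a nonnegative eigenvalue of $\Sigma^{-1}A$. This is excluded by the hypothesis and the invertibility of $A$. So $z$ leaves the component in finite time, a contradiction.

Otherwise there are $0<t_0<t_1$ with $|z(t_0)|=|z(t_1)|=1$ and $|z|<1$ in between. Let $y(t)=e^{(t-t_0)A}z(t_0)$, which equals $z$ on $[t_0,t_1]$. Let $|y|$ attain its minimum over $[t_0,t_1]$ at $t_-$, and its maximum over $[t_1,\infty)$ at $t_+$.

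Both $t_-$ and $t_+$ are critical points of $|y|^2$. So is $t_0$, by (21) and because $|y|<1$ just after $t_0$. Thus $\psi$ vanishes at $y(t_0)$, $y(t_-)$ and $y(t_+)$. The zeros of the nonzero quadratic form $\psi$ lie on at most two lines, so two of these three vectors are collinear.

If $y(t_+)$ is one of the two, then $e^{tA}$ has an eigenvalue of modulus at least one for some $t>0$. This is impossible. Hence $y(t_-)=\chi y(t_0)$ with $|\chi|<1$. Then $y(t+t_--t_0)=\chi y(t)$ for all $t$, so $|y|\le|\chi|$ on $[t_-,\infty)$. This contradicts $|y(t_1)|=1$. □

**Remark 2.** A concrete instance is

$$A=\begin{pmatrix}2&-7\\1&-3\end{pmatrix},\qquad\Sigma=\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad0<h\le0.4.$$

The spectral radius of $I+hA$ is $(1-h+h^2)^{1/2}<1$. The eigenvalues of $\Sigma^{-1}A$ are $1$ and $1/3$. For $\xi_0=(1,0)^T$ we have $I_1(\xi_0)=2h^2<1/3=I_0$, so Step 3 applies.

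The truncated process has a trap near $(N,0)$, which it leaves with probability at most $e^{-\kappa N^2}$ per step. The trap is caused by the renormalization; the second term in the numerator of (14) is negligible there.

Since $\det(\Sigma^{-1}A)>0$ in the plane, the only case left open by Theorem 3(iii) is a double positive eigenvalue.

## 6 Remarks on assumptions and an example

Theorem 3 and Lemma 5(iii) show that the convergence in [6, Corollary 3] cannot be obtained from stability of the original process and smallness of $\gamma$ alone. For the restart scheme a condition on the original process is enough, and it need not be uniform in the control.

**Proposition 2.** *If $\sup_{x\in B}E_x^ue^{s\tau_B}<\infty$ for some ball $B\supset C$, then $G(u,s)=0$. If this holds for every $u\in\mathcal U$, the restart scheme satisfies $\lambda_N(f)\to J(f)$ for all $f\in\mathcal F_s$.*

**Proof.** Let $L$ be the supremum. Decomposing at the last visit to $B$ gives

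$$K^n1(x)\le L\sum_{k\le n}K^k1_B(x),\qquad x\in B.$$

Integrating over $C$ and using (2), we get

$$\beta\nu(C)\,\nu K^{n-1}1\le L\sum_{k\le n}\nu K^k1_B.$$

By (3), $J(u,f)\le\Lambda(u,f)$. The second claim follows from Theorem 1. □

The exponent $s$ in Proposition 2 cannot be lowered, whatever approximation is used. To show this, let $E=\{0,1,2,\dots\}$, let $U$ be a single point, and fix $\alpha>0$. Put

$$\nu_j=(1-e^{-\alpha})e^{-\alpha j},\qquad\delta_i=e^{-i^2}.$$

From state $i$ the process draws a new state from $\nu$ with probability $\delta_i$, and otherwise moves to $i-1$. Note that $\delta_0=1$ here.

Call the path from one draw up to the next a *cycle*. A cycle starts at $j$ and ends at $i\le j$ with probability at most $\nu_j\delta_i$. It ends at zero with probability at least $\prod_{i\ge1}(1-\delta_i)>0$. So (H1), (H2) and (2) hold with $C=\{0\}$.

**Proposition 3.** *For $s<\alpha$ this process satisfies the assumption of Proposition 2. For every $s>\alpha$ we have $G(u,s)>0$. Hence, for $s>\alpha$, no sequence of local functionals converges to the optimal value on all of $\mathcal F_s$.*

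**Proof.** Let $s<\alpha$. The length $\ell$ of a cycle satisfies

$$Ee^{s\ell}\le L:=\sum_j\nu_je^{s(j+1)}<\infty.$$

Cycles ending outside $B_R$ contribute at most $L\sum_{i>R}\delta_i$ to this expectation, which is less than one for large $R$. Summing over the number of such cycles before the return to $B_R$ proves the first claim.

Let $s>\alpha$. Choose $\vartheta\in(\alpha/s,1)$, and then $\lambda$ with

$$0<\vartheta s-\alpha<\lambda<(\vartheta s-\alpha)/\vartheta.$$

Put $R_k=k!$. Let $f=s$ on the integers in $\bigcup_{k\ge k_0}((1-\vartheta)R_k,R_k]$, and $f=0$ elsewhere.

Consider paths that start at $R_k$ and descend for $\lfloor\vartheta R_k\rfloor$ steps. They have probability at least a constant times $e^{-\alpha R_k}$, and they pay $s$ at each step. Thus, for every $k_0$,

$$J(u,f)\ge s-\alpha/\vartheta>\lambda.$$

On the other hand, $\sum_{l\le j}f(l)\le(\vartheta s+o(1))j$. Let $H$ be the expectation of $\exp\sum(f-\lambda)$, where the sum runs over one cycle. Then

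$$H\le\Big(\sum_i\delta_ie^{\lambda i}\Big)\sum_j\nu_j\exp\Big\{\sum_{l\le j}f(l)-\lambda j\Big\}<\infty.$$

By dominated convergence, $H\to Ee^{-\lambda\ell}<1$ as $k_0\to\infty$. Fix $k_0$ with $H<1$. Each visit to zero ends a cycle, so

$$\sum_ne^{-\lambda(n+1)}\nu K^n1_{\{0\}}\le\sum_{k\ge1}H^k<\infty.$$

Therefore $\Lambda(u,f)\le\lambda<J(u,f)$. The last claim follows from Theorem 2(ii). □

Thus the two limits in (10) cannot in general be replaced by a single limit that works for all costs.

The exact error in Theorem 2(i) concerns a fixed stationary control. For optimal values with several actions we have proved only the two bounds in Theorem 2(iii), and we do not claim that they coincide.
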